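# The Price of an Unknown Base Measure in Bipartite Graph Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A bipartite graph can be modeled by passing vertex features through two one-layer networks and using the inner product of their outputs as the natural parameter of an exponential family. Na et al. (2020) leave the base measure unspecified and remove it with a pairwise pseudo-likelihood. We ask what this robustness costs when the networks use ReLU and the edge attributes behave like Poisson counts. A few edges then carry most of the information, and the weights can be estimated, up to a common scale, faster than $m^{-1/2}$ from $m$ edges. We find the minimax exponent for every rank, both when the base measure is known and when it is not. The exponents can differ, and we determine exactly when. For rank one or orthogonal weights we also find the exponent of the pairwise pseudo-likelihood. It is polynomially suboptimal precisely when the signal strength lies strictly between 1 and 12. Dividing each of its terms by the number of attributes lying between the two being compared gives an estimator that attains the minimax exponent in all cases.

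## 1 Introduction

The edges of a bipartite graph often carry counts, such as the number of times a user has played a song. A standard way to analyze such data is to embed the vertices in a low-dimensional space and explain each count by the inner product of two embeddings. This requires an encoder, which produces the embeddings, and a decoder, which turns an inner product into a distribution.

Zhong et al. (2019) analyzed one-layer neural encoders under the squared loss. Na et al. (2020) allowed any exponential family as the decoder and treated its base measure as a nuisance. Their pairwise pseudo-likelihood is locally strongly convex at essentially the sample size required in the parametric model. This suggests that little is lost by not knowing the decoder.

That analysis assumes bounded attributes and natural parameters. The assumption fails in one of the models they simulate, with two ReLU encoders and a Poisson decoder. A product of Gaussian variables has an exponential tail, so the counts have a power-law tail and the Fisher information can be infinite. If the decoder is known, one very large count is a very precise measurement. If it is unknown, that count is useful only in comparison with another of nearly the same size.

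In this paper we compute the resulting loss. Consider one neuron on each side, with weights $u,v$ and strength $s=\|u\|\|v\|$. With $m$ edges, the error in the directions of $u$ and $v$ is $m^{-\rho+o(1)}$, with the following exponents:

$$
\begin{aligned}
\text{optimal, known base measure:}\quad&\rho_{\rm kn}=\max\Big\{\frac12,\frac s2\Big\},\\
\text{optimal, unknown base measure:}\quad&\rho_{\rm un}=\max\Big\{\frac12,\frac{3s}{2s+4},\frac{2s}{s+4}\Big\},\\
\text{pairwise pseudo-likelihood:}\quad&\rho_{\rm pl}=\max\Big\{\frac12,\min\Big(\frac{2s-3}{s+2},\frac{2s}{s+4}\Big)\Big\}.
\end{aligned}\tag{1}
$$

The gap between the first two lines is unavoidable, even among decoders whose means and variances are within a factor $1+o(1)$ of the Poisson values. The gap between the last two is closed by a reweighting that has no tuning parameter. For higher rank the optimal exponent depends on two strengths. When they are far enough apart, the strong edges calibrate the decoder and the first gap disappears.

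**Notations.** We write $t_+=\max(t,0)$ and $\Lambda=\log^2m$. Norms are Euclidean or Frobenius unless marked. The relations $\lesssim$ and $\asymp$ hide positive constants. An event holds *whp* if its probability tends to one uniformly under the assumptions of Section 4.1. We write $X\lessapprox Y$ if, for every fixed $\eta>0$, $X\le m^\eta Y$ for large $m$ (whp, for random quantities).

**Structure of the paper.** Section 2 gives the model and earlier work, and Section 3 defines the estimators. The results are in Section 4, followed by examples in Section 5 and conclusions in Section 6. Section 7 contains the proofs. Three supporting lemmas are in the appendix.

## 2 Preliminaries and related work

### 2.1 Problem formulation

Let $G$ be a simple bipartite graph with $m$ edges and no isolated vertices. The vertices carry independent features, $x\sim N(0,I_{d_1})$ on one side and $z\sim N(0,I_{d_2})$ on the other. Write $w_k=(x_k,z_k)$ for the features at the ends of edge $k$. Edges that share a vertex share its feature.

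For $W=(U,V)$, with columns $u_1,\dots,u_r$ and $v_1,\dots,v_r$, put

$$
\Theta_W(x,z)=\sum_{p=1}^r(u_p^Tx)_+(v_p^Tz)_+ .
$$

Let $W^\star$ be the truth, $\Theta^\star=\Theta_{W^\star}$ and $\Theta_k=\Theta^\star(w_k)$. Given the features, the attributes $y_k$ are independent with laws $P_{\Theta_k,f}$, where

$$
P_{\theta,f}(dy)=\exp\{\theta y-b_f(\theta)\}\,f(dy).
$$

We observe the graph, the features and the attributes. The Poisson model has $f(y)=1/y!$ and $b_f(\theta)=e^\theta$.

### 2.2 Related work

Removing a base measure by conditioning on order statistics goes back to Kalbfleisch (1978). The pairwise version was developed by Liang and Qin (2000) and Ning et al. (2017). Chen et al. (2018) applied it to low-rank matrices, and Na et al. (2020) to the present model. These works do not obtain rates faster than $m^{-1/2}$.

In several regular models an unknown decoder costs no efficiency. Huang and Rathouz (2017) show this for generalized linear models with a specified mean function. Bickel and Ritov (1997) and Hoff and Basu (2026) give results of this kind for rank likelihoods. It is also well known that heavy-tailed regressors can accelerate parametric estimation (Davis et al., 1992). Theorem 8 is an instance of that effect and serves as our benchmark. To our knowledge, the semiparametric rates in Theorems 9 and 12 are new.

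Weighting the terms of a composite likelihood is an established idea (Varin et al., 2011). Our weights depend on the attributes, but only through their ranks and order statistics. Their analysis combines the affinity argument of Barron and Cover (1991) with the averaging over matchings of Hoeffding (1963) and Janson (2004).

## 3 Methodology

Put $\ell(a)=\log(1+e^{-a})$ and

$$
a_{kl}(W)=(y_k-y_l)\{\Theta_W(w_k)-\Theta_W(w_l)\},\qquad a^\star_{kl}=a_{kl}(W^\star).
$$

Given the features and the unordered pair $\{y_k,y_l\}$, the observed assignment of the two values has probability $e^{-\ell(a_{kl}^\star)}$, with ties broken at random. This does not involve $f$. We consider the losses

$$
\mathcal L_\omega(W)=\sum_{k<l}\omega_{kl}\,\ell(a_{kl}(W)).
$$

The choice $\omega_{kl}=1$ gives the loss of Na et al. (2020), without the sample splitting that they use to simplify their analysis.

### 3.1 Harmonic Weights

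With unit weights, a small count is compared with order $m$ similar counts, while a large count has few useful comparisons. We correct this imbalance by taking

$$
\omega_{kl}=\frac1{\#\{i:\ y_k\wedge y_l\le y_i\le y_k\vee y_l\}}.\tag{2}
$$

These weights are obtained by sorting. They satisfy $\omega_{kl}\ge1/m$ and $\sum_{l\ne k}\omega_{kl}\le2\log m$.

Call $W$ *balanced* if $\|u_p\|=\|v_p\|$ for all $p$. Let $\mathcal B$ be the set of balanced $W$ with $\|W\|\le R$, for a fixed $R$. We write $\widehat W$ for any minimizer of $\mathcal L_\omega$ over $\mathcal B$ with the weights (2), and $\widetilde W$ for any minimizer with unit weights.

### 3.2 Identifiability

Balancing removes the rescalings $(u_p,v_p)\mapsto(cu_p,v_p/c)$. Minimizing over relabelings $\pi$ of the neurons, define

$$
\operatorname{dist}(W,W')=\min_\pi\|W^\pi-W'\|,\qquad
\operatorname{err}(W,W')=\operatorname{dist}\Big(\frac W{\|W\|},\frac{W'}{\|W'\|}\Big).
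$$

Our main loss is $\operatorname{err}$, which ignores only a common scale of the embeddings.

Fix a reference point $W^\circ\in\mathcal B$ with $\|W^\circ\|<R$, whose two matrices have rank $r<d_1\wedge d_2$. Neuron $p$ is *active* at $(x,z)$ if both preactivations $u_p^{\circ T}x$ and $v_p^{\circ T}z$ are positive. A point is *regular* if no preactivation vanishes. Add a neuron $0$ that is never active. With $x,z$ ranging over unit vectors, set

$$
\bar s=\max\Theta_{W^\circ}(x,z),\qquad
\underline s=\min_{0\le p<q\le r}\ \sup\{\Theta_{W^\circ}(x,z):\text{exactly one of }p,q\text{ is active}\}.
$$

Thus $\underline s$ is the largest strength at which every neuron can be seen and distinguished from the others. Put $\alpha=1/\underline s$ and $\beta=1/\bar s$, so that $\alpha\ge\beta$.

**Lemma 1.** *(a) If $W\in\mathcal B$ and $\Theta_W=\Theta_{W^\circ}$, then $\operatorname{dist}(W,W^\circ)=0$.*

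*(b) For each $\eta>0$ there are regular points $w^j=(x^j,z^j)$, $0\le j\le J$, with $\Theta_{W^\circ}(w^j)=1$ and $\|x^j\|^2=\|z^j\|^2=c_j$, that have the following properties. First, $c_0\le\beta+\eta$. For $j\ge1$, we have $c_j\le\alpha+\eta$, $x^j\ne x^0$ and $z^j\ne z^0$. For balanced $W,W'$ near $W^\circ$, the function $\Delta=\Theta_W-\Theta_{W'}$ satisfies*

$$
\max_{j\ge1}|\Delta(w^j)|\gtrsim\|W-W'\|,\qquad
|\Delta(w)-\Delta(w^j)|\lesssim\|W-W'\|\,\|w-w^j\|,
$$

*where the second bound holds for $w$ near $w^j$, $j\ge 0$.*

## 4 Theoretical analysis

We first obtain a preliminary rate for both estimators. We then count the pairs of edges whose natural parameters are large and close together. These counts determine the final rates.

### 4.1 Assumptions

**Assumption 2.** *The quantities $d_1,d_2,r,R,W^\circ$ are fixed. The truth satisfies $W^\star\in\mathcal B$ and $\|W^\star-W^\circ\|\le m^{-1/4}$. The maximum degree of $G$ is $D\le m^{1/2+o(1)}$.*

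**Assumption 3.** *For a fixed $K>1$, the base measure belongs to*

$$
\mathcal F=\{f:\ K^{-1}e^\theta\le b_f''(\theta)\le Ke^\theta\text{ for all }\theta\ge-1\}.
$$

The neighborhood of $W^\circ$ serves to define a local minimax problem, and our estimators do not use it. The degree condition covers matchings, complete $n\times n$ graphs and, with probability tending to one, uniform samples of their edges.

We use two events throughout. Let $\mathcal E$ be the event that the feature $x$ of every vertex $i$, on either side, satisfies

$$
\|x\|^2/2\le\log(m/\deg i)+\sqrt{\log m}.\tag{3}
$$

A chi-squared tail bound and $\sum_i\deg i=2m$ show that $\mathcal E$ holds whp. On it, $\Theta_W(w_k)$ and its Lipschitz constant in $W\in\mathcal B$ are $O(\log m)$.

Let $\mathcal Y$ be the event that $|y_k-b_f'(\Theta_k)|\le\Lambda e^{\Theta_k/2}$ for all $k$. For $\theta\ge0$, Assumption 3 gives

$$
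\mathbb E_{\theta,f}\exp\{\pm e^{-\theta/2}(y-b_f'(\theta))\}\lesssim1 .
$$

Given any features, $\mathcal Y$ therefore fails with probability $O(me^{-\Lambda})$.

### 4.2 Properties of the Loss

Define

$$
H(a,a')=\tfrac12\log\cosh\tfrac a2+\tfrac12\log\cosh\tfrac{a'}2-\log\cosh\tfrac{a+a'}4 .
$$

This is a Jensen gap, so it is nonnegative and grows as $a$ moves away from $a'$. For bounded $a'$ we have $H(a,a')\gtrsim1\wedge(a-a')^2$.

**Lemma 4.** *Put $\Omega=\lceil2\log m\rceil$ for the weights (2), and $\Omega=m$ for unit weights. Whp every minimizer $W$ of $\mathcal L_\omega$ satisfies*

$$
\sum_{k<l}\omega_{kl}H(a_{kl}(W),a_{kl}^\star)\lesssim\Omega\log m .
$$

**Proposition 5.** *Whp both $\operatorname{dist}(\widehat W,W^\star)$ and $\operatorname{dist}(\widetilde W,W^\star)$ are $O(m^{-1/2}\log m)$.*

*Proof.* There are finitely many balls $B_1,B_2,\dots$ and a constant $c>0$ such that every $W\in\mathcal B$ satisfies $|\Theta_W-\Theta^\star|\ge c\operatorname{dist}(W,W^\star)$ throughout one of them. Near $W^\circ$ this follows from Lemma 1(b). Elsewhere it follows from Lemma 1(a) and compactness. On a small ball $B_0$ about the origin, $|\Theta_W-\Theta^\star|\le\frac c2\operatorname{dist}(W,W^\star)$.

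Given $w_k\in B_j$ and $w_l\in B_0$, the difference $y_k-y_l$ has second moment $\gtrsim1$ and bounded fourth moment. Hence $|y_k-y_l|\asymp1$ with probability bounded below. Since $D=o(m)$, Chebyshev's inequality gives $\gtrsim m^2$ such pairs for every $j$. Lemma 4 now yields

$$
m^2(\min\omega_{kl})\,(1\wedge\operatorname{dist}^2)\lesssim\Omega\log m,
$$

which proves both claims. ∎

### 4.3 Close Pairs of Edges

Call distinct edges $k,l$ *close* if $|e^{\Theta_k/2}-e^{\Theta_l/2}|\le\Lambda^2$. Let $n_k$ be the number of edges close to $k$. On $\mathcal Y$,

$$
\begin{aligned}
&|y_k-y_l|\lessapprox e^{\Theta_k/2}&&\text{if $k,l$ are close},\\
&|y_k-y_l|\asymp|e^{\Theta_k}-e^{\Theta_l}|\ \text{ and }\ a_{kl}^\star\gtrsim\Lambda^4&&\text{otherwise}.
\end{aligned}\tag{4}
$$

This follows by integrating $b_f''$ and using $(e^\theta-e^{\theta'})(\theta-\theta')\ge4(e^{\theta/2}-e^{\theta'/2})^2$. The first lemma bounds the number of close pairs from above.

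**Lemma 6.** *Condition on the features of a set $T$ of at most four vertices, and suppose they satisfy (3). Count only edges with an endpoint outside $T$.*

*(a) If $1\le t\lesssim\log m$ and $I\subset[t,\infty)$ is an interval, the expected number of edges with $\Theta_l\in I$ is $\lessapprox me^{-\beta t}|I|$.*

*(b) If $T$ contains both endpoints of $k$, the expected number of edges close to $k$ is $\lessapprox me^{-(\beta+1/2)\Theta_k}$.*

The second lemma supplies pairs at the points of Lemma 1(b). Fix $\tau>0$ and put $t=\tau\log m$. Let $C_j$ be the product of the balls of radius $t^{-1/2}$ about $\sqrt t\,x^j$ and $\sqrt t\,z^j$.

**Lemma 7.** *The following hold whp, for a sufficiently large constant $K'$.*

*(a) If $c_j\tau<1$, then $m^{1-c_j\tau+o(1)}$ edges have $w_k\in C_j$.*

*(b) Let $j\ge1$ and $(c_0\vee c_j)\tau<1$. Let $\delta=m^{-\kappa+o(1)}\ge K'e^{-t/2}$, where $0<\kappa<2-(c_0+c_j)\tau$. For each sign $\sigma$ there is a set $\mathcal P$ of $m^{2-(c_0+c_j)\tau-\kappa+o(1)}$ pairs $(k,l)$ with*

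$$
w_k\in C_j,\quad w_l\in C_0,\quad\sigma(\Theta_k-\Theta_l)\in[\delta,2\delta],\quad\sigma(y_k-y_l)\asymp e^t\delta .
$$

*(c) If moreover $\delta=K'e^{-t/2}$, the weights (2) satisfy*

$$
\sum_{(k,l)\in\mathcal P}\omega_{kl}\gtrapprox\frac{|\mathcal P|}{1+me^{-(\beta+1/2)t}} .
$$

### 4.4 Optimal Rates

We say that a class $\mathcal G\subset\mathcal F$ has *minimax exponent* $\rho$ if some estimator has $\operatorname{err}\lessapprox m^{-\rho}$ uniformly over $\mathcal G$ and, for every $\eta>0$,

$$
\liminf_{m\to\infty}\ \inf_{\check W}\ \sup_{W^\star,\,f\in\mathcal G}\ \mathbb P\{\operatorname{err}(\check W,W^\star)\ge m^{-\rho-\eta}\}\ge\tfrac12 .\tag{5}
$$

The infimum is over all estimators, and $W^\star$ ranges as in Assumption 2.

**Theorem 8 (Known base measure).** *For each $f\in\mathcal F$, the class $\{f\}$ has minimax exponent $\rho_{\rm kn}=\frac12\max(1,\underline s)$. Maximum likelihood attains it.*

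Our main result is expressed through the function

$$
\nu(\tau)=\min\{1-\alpha\tau,\ 2-(\alpha+\beta+\tfrac12)\tau\}.
$$

At level $\tau\log m$, the first term is the exponent of the number of edges that are informative about the hardest direction. The second is the exponent of the number of close pairs containing such an edge. Each informative edge with a close partner contributes information $m^\tau$.

**Theorem 9 (Unknown base measure).** *The class $\mathcal F$ has minimax exponent*

$$
\rho_{\rm un}=\tfrac12\max\{\tau+\nu(\tau):\ \tau\ge0,\ \nu(\tau)\ge0\},
$$

*and $\widehat W$ attains it. The lower bound already holds for base measures on the nonnegative integers whose mean and variance are $(1+o(1))e^\theta$, uniformly in $\theta\ge-1$.*

**Corollary 10.** *We always have $\rho_{\rm un}<2$. Moreover, $\rho_{\rm un}=\rho_{\rm kn}$ if and only if*

$$
\underline s\le1\qquad\text{or}\qquad\frac1{\underline s}\ge\frac1{\bar s}+\frac12 .
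$$

*Proof.* The branches of $\nu$ meet at $\tau=1/(\beta+\frac12)$. If $\alpha\ge\beta+\frac12$, only the first matters, and $2\rho_{\rm un}=\max(1,1/\alpha)<2$. Otherwise, evaluating at the two endpoints and the meeting point gives

$$
2\rho_{\rm un}=\max\Big\{1,\ 1+\frac{1-\alpha}{\beta+1/2},\ \frac2{\alpha+\beta+1/2}\Big\}<4 .
$$

This equals $1$ if $\alpha\ge1$, and is less than $1/\alpha$ if $\alpha<1$. ∎

The common scale has to be excluded from the loss, since Proposition 5 is already sharp for it.

**Proposition 11.** *With $\operatorname{dist}$ in place of $\operatorname{err}$, the class $\mathcal F$ has minimax exponent $1/2$.*

### 4.5 Rate of the Unweighted Loss

**Theorem 12.** *Suppose $\underline s=\bar s=s$, and define $\rho_{\rm pl}$ by (1). Then $\operatorname{err}(\widetilde W,W^\star)\lessapprox m^{-\rho_{\rm pl}}$. If $s<12$, then also $\operatorname{err}(\widetilde W,W^\star)\gtrapprox m^{-\rho_{\rm pl}}$. Consequently, $\widetilde W$ attains the minimax exponent if and only if $s\le1$ or $s\ge12$.*

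This lower bound holds at every $f\in\mathcal F$, including the Poisson measure itself.

## 5 Examples

The following calculations illustrate the theorems.

**Orthogonal weights.** Suppose both matrices have orthogonal columns. Cauchy–Schwarz gives $\bar s=\max_p\|u_p\|\|v_p\|$. Starting from the directions of the strongest neuron, any other neuron can be activated by an arbitrarily small move. Hence $\underline s=\bar s$, and (1) holds for every rank.

| $s$ | 1 | 2 | 4 | 8 | 12 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Known base measure | 1/2 | 1 | 2 | 4 | 6 | $\infty$ |
| Harmonic weights | 1/2 | 3/4 | 1 | 4/3 | 3/2 | 2 |
| Unit weights | 1/2 | 1/2 | 5/6 | 13/10 | 3/2 | 2 |

**Two correlated neurons.** Let $U=V$ have two columns of squared length $g$ at angle $\varphi\in(0,\pi/2]$. Then $\bar s=g(1+\cos\varphi)$ and $\underline s=g\sin\varphi$, so every pair $0<\underline s\le\bar s$ occurs. For $\underline s=3/2$, the exponent $\rho_{\rm un}$ rises from $9/14$ at $\bar s=3/2$ to the parametric value $3/4$ at $\bar s=6$.

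**The normalization of Na et al.** They assume that the smallest singular values of $U$ and $V$ equal one. Take $x$ and $z$ along the $p$-th vectors of the dual bases. Only neuron $p$ is then active, and $\Theta\ge1$. Their normalization thus gives $\underline s\ge1$, at or beyond the first transition.

## 6 Conclusion

For ReLU encoders with Poisson-like attributes, an unknown base measure can change the exponent of the estimation error. We identified the optimal exponent and showed that harmonic weights attain it.

The results are for fixed dimensions, hold up to factors $m^{o(1)}$, and concern global minimizers. We make no claim about running time. The minimax bound does not exclude faster rates under further smoothness assumptions on $f$. The exponent of the unweighted loss when $\underline s<\bar s$ is left open.

## 7 Technical Proofs

### 7.1 Proof of Lemma 1

(a) The functions $(u_p^{\circ T}x)_+$ have distinct kink hyperplanes, so they are linearly independent. The same holds on the other side, and therefore the kernel $\Theta_{W^\circ}$ has rank $r$. It follows that the functions $(u_q^Tx)_+$ form another basis of the span of the $(u_p^{\circ T}x)_+$. Each has only one kink hyperplane, so $u_q=c_qu^\circ_{\pi(q)}$ with $c_q>0$ and $\pi$ a permutation. Comparing coefficients gives $v_q=v^\circ_{\pi(q)}/c_q$, and balance gives $c_q=1$.

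(b) We drop the superscript $\circ$ from the columns. Let $\mathcal O$ be the open set of regular points with $\Theta_{W^\circ}(x,z)>\|x\|\|z\|/(\alpha+\eta)$. By linear independence, vanishing preactivations can be made slightly negative without changing the active set. Hence, for any two of $0,\dots,r$, some active set $S$ occurring in $\mathcal O$ contains exactly one of them.

Let $(\dot U,\dot V)$ be tangent at $W^\circ$ to the manifold of balanced weights. Suppose that the derivative of $\Theta$ in this direction vanishes on $\mathcal O$. Then for each such $S$,

$$
\sum_{p\in S}(\dot u_pv_p^T+u_p\dot v_p^T)=0 .
$$

Every $p\ge1$ belongs to some $S$. Multiplying by dual basis vectors shows that $\dot u_p=\sum_qA_{qp}u_q$ and $\dot v_q=\sum_pB_{qp}v_p$ for some matrices $A,B$. The coefficient of $u_qv_p^T$ gives

$$
A_{qp}\mathbf 1_{p\in S}+B_{qp}\mathbf 1_{q\in S}=0 .
$$

For $p\ne q$ the vectors $(\mathbf 1_{p\in S},\mathbf 1_{q\in S})$ span $\mathbb R^2$, so $A_{qp}=B_{qp}=0$. Also $A_{pp}+B_{pp}=0$, while balance gives $A_{pp}=B_{pp}$. The tangent vector is therefore zero.

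Consequently, evaluation at finitely many points of $\mathcal O$ is an immersion at $W^\circ$, and so is locally bi-Lipschitz. Rescaling $x$ and $z$ gives $w^1,\dots,w^J$. Choose $w^0$ by rescaling a generic point near a maximizer in the definition of $\bar s$. The last bound holds because $\Theta_W(w)$ is a polynomial in $(W,w)$ near $(W^\circ,w^j)$. ∎

### 7.2 Proof of Lemma 4

Condition on the features and the order statistics. Let $\pi(i)$ be the edge of rank $i$, with ties broken uniformly. The law of $\pi$ is proportional to $\exp\sum_iy_{(i)}\Theta_{\pi(i)}$. When indexed by ranks, the weights are now nonrandom.

Fix $W$ and a matching $M$ on the ranks. Condition also on the unordered pairs $\{\pi(i),\pi(j)\}$, $ij\in M$, and on the unmatched values of $\pi$. The orientations of the pairs are then independent. Reversing one changes the signs of $a_{kl}(W)$ and $a^\star_{kl}$, and leaves $H$ unchanged. Put

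$$
X_{kl}=H(a_{kl}(W),a^\star_{kl})-\tfrac12\{\ell(a_{kl}(W))-\ell(a^\star_{kl})\}.
$$

Since $\sum_\pm e^{-\ell(\pm a)/2-\ell(\pm a')/2}=e^{-H(a,a')}$, we obtain

$$
\mathbb E\exp\sum_{ij\in M}X_{\pi(i)\pi(j)}=1 .
$$

The weights are rational and have row sums at most $\Omega$. Multiply them by a common denominator $N$ to obtain a multigraph, and color its edges greedily with $2N\Omega$ colors. This expresses $\omega/(2\Omega)$ as an average of matchings. By Jensen's inequality,

$$
\mathbb E\exp\Big\{\frac1{2\Omega}\sum_{k<l}\omega_{kl}X_{kl}\Big\}\le1 .
$$

Markov's inequality and a union bound give $\sum\omega_{kl}X_{kl}\lesssim\Omega\log m$ on an $m^{-C}$-net of $\mathcal B$. On $\mathcal E\cap\mathcal Y$ the sum is $m^{O(1)}$-Lipschitz in $W$, so for large $C$ the bound extends to $\mathcal B$. Finally, a minimizer has $\mathcal L_\omega(W)\le\mathcal L_\omega(W^\star)$. ∎

### 7.3 Proof of Lemma 6

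The log-norm of a standard Gaussian vector is independent of its direction. Its density at $\log v$ is at most $C_\eta e^{-(1-\eta)v^2/2}$. By Assumption 2, for $t\lesssim\log m$ and large $m$,

$$
\Theta^\star(w)\ge t\quad\Longrightarrow\quad\|w\|^2/2\ge\|x\|\|z\|\ge\beta t-1 .\tag{6}
$$

Consider an edge disjoint from $T$, and condition on the direction of $w$. By homogeneity, $\Theta^\star(w)\in I$ confines $\log\|w\|$ to an interval of length at most $|I|$. The probability is therefore $\lessapprox e^{-\beta t}|I|$.

Next consider an edge with one endpoint $i\in T$, with feature $x$, say. The same argument applied to $z$ gives probability $\lessapprox e^{-\beta t+\|x\|^2/2}|I|$. There are at most $\deg i$ such edges, and $e^{\|x\|^2/2}\deg i\lessapprox m$ by (3). This proves (a).

Part (b) is trivial if $e^{\Theta_k/2}\le4\Lambda^2$. Otherwise, the parameters of close edges lie in an interval of length $O(\Lambda^2e^{-\Theta_k/2})$ above $\Theta_k-1$, and (a) applies. ∎

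### 7.4 Proof of Lemma 7

(a) The two balls defining $C_j$ have Gaussian probabilities $p,p'=m^{-c_j\tau/2+o(1)}$. Let $N_j$ count the edges in $C_j$. Let $S_j$ count the ordered pairs of them that share a vertex, including identical pairs. Then

$$
\mathbb EN_j=mpp',\qquad
\operatorname{Var}N_j\le\mathbb ES_j\le mpp'(1+Dp+Dp')=o((\mathbb EN_j)^2).
$$

Thus $N_j\asymp\mathbb EN_j$ and $S_j=o(N_j^2)$ whp.

(b) Condition on which vertices lie in the balls defining $C_0$ and $C_j$. For large $m$ the edges in these two cells have no common vertex. The features remain independent, and their densities on the balls are within constant factors of uniform.

On $C_j$ we have $\Theta^\star=x^TMz$ for a single matrix $M$. Write $x=\sqrt t\,x^j+\xi/\sqrt t$ and $z=\sqrt t\,z^j+\zeta/\sqrt t$, with $\|\xi\|,\|\zeta\|\le1$. Then

$$
\Theta^\star=t\,\Theta^\star(w^j)+\xi^TMz^j+x^{jT}M\zeta+\xi^TM\zeta/t,\qquad t\,\Theta^\star(w^j)=t+o(1).
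$$

This is affine in each of $\xi,\zeta$, with gradient of norm $\asymp1$. So $\Theta_k=t+O(1)$, and its density given either endpoint is bounded. Its marginal density is bounded below on $[t-c,t+c]$ for some $c>0$. The same holds on $C_0$.

Let $\mathcal P$ consist of the pairs in the two cells that have the required gap and whose attributes lie within two standard deviations of their means. Given the features, the last condition has probability at least $9/16$. Hence $\mathbb E|\mathcal P|\asymp\delta N_0N_j$. For large $K'$, all these pairs satisfy $\sigma(y_k-y_l)\asymp e^t\delta$.

Two candidate pairs with no common vertex are independent. If two candidate pairs are distinct, the second has a vertex outside the first, because $G$ is simple. Integrating over that vertex first shows that both belong to $\mathcal P$ with probability $O(\delta^2)$. Therefore

$$
\operatorname{Var}|\mathcal P|\lesssim\delta N_0N_j+\delta^2(S_0N_j^2+S_jN_0^2)=o((\delta N_0N_j)^2),
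$$

which proves (b).

(c) By (4), any other edge whose attribute lies between $y_k$ and $y_l$ is close to $k$. Thus $1/\omega_{kl}\le1+n_k$ on $\mathcal P$. Unconditionally, the expected number of pairs in the cells with the required gap is $O(\delta\,\mathbb EN_0\,\mathbb EN_j)$. Apply Lemma 6(b) to the four endpoints of each pair, which span at most four edges. Markov's inequality gives

$$
\sum_{\mathcal P}\omega_{kl}^{-1}\lessapprox|\mathcal P|(1+me^{-(\beta+1/2)t}).
$$

Cauchy–Schwarz completes the proof. ∎

### 7.5 Proof of Theorem 8

The negative log-affinity of $P_{\theta,f}$ and $P_{\theta',f}$, for $\theta,\theta'\ge0$, is

$$
\tfrac12b_f(\theta)+\tfrac12b_f(\theta')-b_f\big(\tfrac{\theta+\theta'}2\big)\gtrsim1\wedge e^\theta(\theta-\theta')^2 .
$$

Apply the exponential moment and net argument of Section 7.2 directly to the independent attributes. The maximum likelihood estimator $W$ over $\mathcal B$ then satisfies

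$$
\sum_k\big[1\wedge e^{\Theta_k}(\Theta_W(w_k)-\Theta_k)^2\big]\lesssim\log m .
$$

Each ball in the proof of Proposition 5 contains $\gtrsim m$ edges, so $\operatorname{dist}^2(W,W^\star)\lessapprox m^{-1}$. Now take $0<\tau<1/(\alpha+\eta)$. By Lemmas 1(b) and 7(a), some cell contains at least a positive power of $m$ edges with $e^{\Theta_k}\asymp m^\tau$ and $|\Theta_W(w_k)-\Theta_k|\gtrsim\operatorname{dist}(W,W^\star)$. Hence $\operatorname{dist}^2(W,W^\star)\lesssim m^{-\tau}$. This proves the upper bound.

For the lower bound take $W^\star=W^\circ$. Let $W'$ be the alternative from Lemma 14, and put

$$
\Delta_k=\Theta_{W'}(w_k)-\Theta_k,\qquad\mathcal K=\{k:\Delta_k\ne0\}.
$$

We have $|\Delta_k|\lessapprox\epsilon$. As in (6), Lemma 14 gives

$$
\mathbb P(k\in\mathcal K,\ \Theta_k\ge t)\lessapprox e^{-\alpha t}\qquad(0\le t\lesssim\log m).\tag{7}
$$

By Lemma 13, $\sum_{k\in\mathcal K}e^{\Theta_k}\lessapprox m^{2\rho_{\rm kn}}$. Given the features, the Kullback–Leibler divergence between the two models is $\lesssim\sum e^{\Theta_k}\Delta_k^2$. For $\epsilon=m^{-\rho_{\rm kn}-\eta/2}$ this is $o(1)$ whp. The total variation distance between the models tends to zero, which implies (5). ∎

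### 7.6 Proof of Theorem 9: Upper Bound

Fix $\tau>0$ with $\nu(\tau)>0$, and take $\eta>0$ with $2\eta\tau<\nu(\tau)$. Label the neurons of $\widehat W$ to match $W^\star$, and set

$$
\lambda=\frac{\Theta_{\widehat W}(w^0)}{\Theta^\star(w^0)},\qquad
\Delta=\Theta_{\widehat W}-\lambda\Theta^\star,\qquad
\epsilon=\|\widehat W-\sqrt\lambda\,W^\star\|.
$$

Proposition 5 gives $|\lambda-1|\lesssim m^{-1/2}\log m$. Also $\operatorname{err}(\widehat W,W^\star)\lesssim\epsilon$ and $\Delta(w^0)=0$. By Lemma 1(b) and homogeneity, there are $j\ge1$ and a sign $\sigma_0$ such that

$$
\sigma_0\{\Delta(w)-\Delta(w')\}\gtrsim t\epsilon\qquad(w\in C_j,\ w'\in C_0).\tag{8}
$$

Apply Lemma 7 with $\delta=K'e^{-t/2}$, simultaneously for all $j$ and both signs. Each set $\mathcal P$ has total weight $\gtrapprox m^{\nu(\tau)-2\eta\tau}$. Its pairs satisfy $0<a^\star_{kl}\lesssim1$ and

$$
a_{kl}(\widehat W)-a^\star_{kl}=(\lambda-1)a^\star_{kl}+(y_k-y_l)\{\Delta(w_k)-\Delta(w_l)\}.
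$$

Choose $\sigma$ so that the two terms on the right do not have opposite signs. Their sum then has size $\gtrsim e^{t/2}\epsilon$. Lemma 4 gives

$$
m^{\nu(\tau)-2\eta\tau}\,(1\wedge m^\tau\epsilon^2)\lessapprox1 .
$$

The first exponent is positive, so $\epsilon^2\lessapprox m^{-\tau-\nu(\tau)+2\eta\tau}$. Let $\eta\downarrow0$ and optimize over $\tau$. ∎

### 7.7 Proof of Theorem 9: Lower Bound

Use $W',\Delta_k,\mathcal K$ from Section 7.5, now with $\epsilon=m^{-\rho_{\rm un}-\eta/2}$. We construct a prior on $f$, independent of the features, under which $W^\circ$ and $W'$ cannot be distinguished.

**Step 1. The available information.** Put

$$
g_k=1\wedge\min_{l\ne k}|\Theta_l-\Theta_k|,\qquad\iota_k=e^{\Theta_k}\wedge g_k^{-2}.
$$

If $\iota_k\ge e^t$ with $t\ge2$, then $\Theta_k\ge t$ and another natural parameter lies within $e^{-t/2}$ of $\Theta_k$. By (7) and Lemma 6(a), the expected number of such $k\in\mathcal K$, on $\mathcal E$, is

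$$
\lessapprox me^{-\alpha t}\min\{1,me^{-(\beta+1/2)t}\}=m^{\nu(t/\log m)} .
$$

Lemma 13 gives $\sum_{\mathcal K}\iota_k\lessapprox m^{2\rho_{\rm un}}$. Thus whp the features satisfy $\mathcal E$ and

$$
\Lambda^6\sum_k\Delta_k^2\iota_k=o(1).\tag{9}
$$

From now on we condition on such features.

**Step 2. The prior.** Let $\chi$ be the trapezoid that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. For independent standard Gaussians $\xi_{ji}$, put

$$
\gamma_\xi(\zeta)=\Lambda^{-3}\sum_{0\le j\le\Lambda}\ \sum_{3\le i\le\Lambda2^j}\xi_{ji}\,2^{-j}\chi(2^j\zeta-i).
$$

Whp $\|\xi\|_\infty\le\Lambda-1$. Whenever $\|\xi\|_\infty\le\Lambda$, the function $\gamma_\xi$ is $O(1/\Lambda)$-Lipschitz, and its levels $j$ and above contribute $O(\Lambda^{-2}2^{-j})$ in supremum norm.

In that case let $f_\xi$ be the measure that Lemma 15 associates with $\gamma_\xi$. Otherwise let $f_\xi$ be Poisson. All these measures have the mean and variance stated in the theorem, and belong to $\mathcal F$ for large $m$.

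**Step 3. A shift of the prior.** Call $k\in\mathcal K$ *isolated* if $g_ke^{\Theta_k/2}\ge\Lambda^2$. For such $k$, choose $j_k$ with $g_k/200<2^{-j_k}\le g_k/100$. Solve $\zeta+\gamma(\zeta)=\Theta_k$, where $\gamma$ consists of the levels of $\gamma_\xi$ below $j_k$. Let $i_k$ be an integer nearest to $2^{j_k}\zeta$.

Since $4\log\Lambda\le\Theta_k\lesssim\log m$, these indices lie in the range of the sum. Distinct isolated edges have distinct indices, by the definition of $g_k$. Define $h$ by

$$
h_{j_ki_k}=\Lambda^32^{j_k}\Delta_k,
$$

with all other entries zero. If a coefficient below level $j$ exceeds $\Lambda$ in absolute value, set $h=0$ on level $j$ instead.

Isolated edges have $\iota_k=g_k^{-2}$, so $\|h\|^2=o(1)$ by (9). Level $j$ of $h$ depends only on lower levels of $\xi$. These can be recovered recursively from the lower levels of $\xi'=\xi+h$. The chain rule for relative entropy therefore gives

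$$
\operatorname{KL}(\operatorname{Law}\xi'\,\|\operatorname{Law}\xi)=\tfrac12\mathbb E\|h\|^2=o(1).\tag{10}
$$

**Step 4. The shift hides the alternative.** Suppose $\|\xi\|_\infty\le\Lambda-1$. For every edge $l$, define $\zeta_l$ and a window $I_l$ by

$$
\zeta_l+\gamma_\xi(\zeta_l)=\Theta_l,\qquad I_l=\{v\ge0:|\sqrt v-e^{\zeta_l/2}|\le\Lambda\}.
$$

We have $\gamma_{\xi'}=\gamma_\xi+\sum_{k\text{ isolated}}\Delta_k\chi_k$, where $\chi_k(\zeta)=\chi(2^{j_k}\zeta-i_k)$. The bound on the high levels in Step 2 gives $|2^{j_k}\zeta_k-i_k|\le1$. So $\chi_k$ equals $1$ within distance $g_k/200$ of $\zeta_k$, and vanishes beyond distance $g_k/25$.

For $l\ne k$ we have $|\zeta_l-\zeta_k|\ge g_k/2$. For any $l$ and $v\in I_l$,

$$
\sqrt v\,e^{-\zeta_k/2}=e^{(\zeta_l-\zeta_k)/2}+O(g_k/\Lambda).
$$

It follows that $\chi_k(\log v)=\mathbf 1_{k=l}$ on $I_l$. Hence $\log(f_{\xi'}/f_\xi)$ is affine on $I_l$, with slope $-\Delta_l$ if $l$ is isolated and slope zero otherwise.

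Put $\theta_l=\Theta_l$ in the first case and $\theta_l=\Theta_l+\Delta_l$ in the second. The laws $P_{\Theta_l+\Delta_l,f_{\xi'}}$ and $P_{\theta_l,f_\xi}$ then agree conditionally on $I_l$.

If $l$ is isolated or $\Delta_l=0$, both laws have center $\zeta_l$ in the sense of Lemma 15. For the remaining edges, their centers are $\zeta_l+O(|\Delta_l|)$. These edges satisfy $e^{\Theta_l}\le\Lambda^4\iota_l$, so (9) gives

$$
\sum_{l\text{ not isolated}}e^{\Theta_l}\Delta_l^2=o(1).\tag{11}
$$

By Lemma 15, in all cases both laws give $I_l$ probability $1-o(1/m)$. Their products over $l$ are thus $o(1)$ apart in total variation. By (11) and Pinsker's inequality, the same holds for $\prod P_{\theta_l,f_\xi}$ and $\prod P_{\Theta_l,f_\xi}$.

We have shown that the attribute laws under $(W',f_{\xi'})$ and $(W^\circ,f_\xi)$ are $o(1)$ apart. Average over $\xi$, use (10), and then average over the features. The two prior mixtures are $o(1)$ apart, which proves (5). ∎

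### 7.8 Proof of Proposition 11

Take $\epsilon=m^{-1/2-\eta/2}$ and $\gamma(\zeta)=\epsilon\min(\zeta_+,\Lambda)$. Compare the Poisson model at $W^\circ$ with $(\sqrt{1+\epsilon}\,W^\circ,f_\gamma)$. On $\mathcal E$, every edge has the same center in both models. Lemma 15 bounds the total Kullback–Leibler divergence by $O(m\epsilon^2)=o(1)$. This gives the lower bound, and Proposition 5 gives the upper bound. ∎

### 7.9 Proof of Theorem 12

Write $\rho=\rho_{\rm pl}$, $\tau_\star=4s/(s+4)$ and $\psi=\frac12\max(3,\tau_\star)$. We identify a function of $w$ with its vector of values on the edges. The unweighted loss is a convex function $L$ of this vector. Its gradient at $\lambda\Theta^\star$ has entries

$$
\Gamma_k(\lambda)=-\sum_{l\ne k}B_{kl}(\lambda),\qquad B_{kl}(\lambda)=\frac{y_k-y_l}{1+e^{\lambda a^\star_{kl}}}.
$$

Throughout, $\lambda$ ranges over $\mathcal J=[1-\Lambda m^{-1/2},1+\Lambda m^{-1/2}]$. Write $B_{kl}=B_{kl}(1)$. Averaging over the two assignments of $\{y_k,y_l\}$ gives, conditionally on the features,

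$$
\mathbb EB_{kl}=0,\qquad
A_{kl}:=\mathbb EB_{kl}^2=\mathbb E[B_{kl}y_k]=\mathbb E[(y_k-y_l)^2\ell''(a^\star_{kl})].\tag{12}
$$

The first identity also appears in Na et al. (2020).

**Step 1. The gradient.** Put $q_k=1+e^{\Theta_k/2}n_k$. By (4), on $\mathcal E\cap\mathcal Y$ we have $|\Gamma_k(\lambda)|+|\Gamma_k'(\lambda)|\lessapprox q_k$. We claim that

$$
\mathbb E[q_k\mathbf 1_{\mathcal E}\mid w_k]\lessapprox m,\qquad
\sum_ke^{\Theta_k}n_k\lessapprox m^{2\vee\tau_\star},\qquad
\sum_kq_k^2\lessapprox m^{2\psi}.\tag{13}
$$

The first bound follows from Lemma 6(b). For the second, that lemma and (6) give

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_kn_k\mathbf 1_{\Theta_k\ge t}\Big]\lessapprox m^2e^{-(2/s+1/2)t},
$$

and Lemma 13 applies. For the third, expand $\sum e^{\Theta_k}n_k^2$ over triples $(k,l,i)$ with $l,i$ close to $k$. Triples in which both endpoints of $i$ are among those of $k,l$ contribute at most $4\sum e^{\Theta_k}n_k$. Two applications of Lemma 6(b) bound the expected contribution of the others by $m^{3+o(1)}$.

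Condition on features in $\mathcal E$ and on the product event $\mathcal Y$. For a fixed vector $\Delta$, changing $y_k$ changes

$$
\langle\Gamma(1),\Delta\rangle=-\sum_{k<l}B_{kl}(\Delta_k-\Delta_l)
$$

by $\lessapprox q_k\|\Delta\|_\infty$. By (12) and the bound on $\mathbb P(\mathcal Y^c)$, its conditional mean is $o(\|\Delta\|_\infty)$. McDiarmid's inequality therefore bounds it by $m^{\psi+o(1)}\|\Delta\|_\infty$, with failure probability smaller than any power of $m$.

Also $\|\Gamma(\lambda)-\Gamma(1)\|_1\lessapprox m^{-1/2}\sum q_k\lessapprox m^{3/2}$. A net argument now gives, uniformly in $W\in\mathcal B$ and $\lambda\in\mathcal J$,

$$
|\langle\Gamma(\lambda),\Theta_W-\lambda\Theta^\star\rangle|\lessapprox m^\psi\|W-\sqrt\lambda\,W^\star\|+m^{-10}.\tag{14}
$$

**Step 2. The upper bound.** For $s\le8/3$ use Proposition 5. Otherwise take

$$
\delta=m^{-\rho+\eta},\qquad\tau=s(2-\rho)/2,\qquad t=\tau\log m,
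$$

with $0<\eta<1/2$. Substitution gives $\tau-\rho=\psi\ge\rho$. Hence $e^t\delta=m^{\psi+\eta}$ and $e^t\delta^2\to\infty$. If the $c_j$ are close enough to $1/s$, Lemma 7(b) applies.

Define $\lambda,\Delta,\epsilon$ as in Section 7.6, using $\widetilde W$, and suppose $\epsilon\ge\delta$. Take one pair from Lemma 7(b) with $\sigma=-\sigma_0$. By (8), passing from $\lambda\Theta^\star$ to $\Theta_{\widetilde W}$ changes its argument from $a\asymp e^t\delta^2$ to $a-v$, where $v\gtrsim te^t\delta\epsilon$. For large $m$ we have $v\ge4a$. The first-order Taylor remainder of this term is then

$$
\ell(a-v)-\ell(a)+v\ell'(a)\ge v/4-1\gtrsim m^{\psi+\eta}\epsilon .
$$

All other remainders are nonnegative. By (14), $L(\Theta_{\widetilde W})>L(\lambda\Theta^\star)$. This is impossible because $\sqrt\lambda\,W^\star\in\mathcal B$. Thus $\epsilon<\delta$ whp.

**Step 3. Two competitors.** Now let $s<12$, so that $\tau_\star<3$ and $\psi=3/2$. Fix a small $\eta>0$ and put $\epsilon=m^{-\rho-2\eta}$. Let $e_0$ be a unit vector orthogonal to the columns of $U^\star$. Replacing $u_1^\star$ by $u_1^\star\pm\epsilon e_0$ and rebalancing gives

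$$
\Theta^\pm=\Theta^\star\pm\epsilon\dot\Theta+R^\pm,\qquad
\dot\Theta(w)=(e_0^Tx)\,\mathbf 1\{u_1^{\star T}x>0\}\,(v_1^{\star T}z)_+ .
$$

We show that, uniformly in $\lambda\in\mathcal J$,

$$
L(\lambda\Theta^\pm)-L(\lambda\Theta^\star)\le\pm\lambda\epsilon\langle\Gamma(\lambda),\dot\Theta\rangle+\epsilon\,m^{3/2-2\eta+o(1)}.\tag{15}
$$

On $\mathcal E$ we have $\|\Theta^\pm-\Theta^\star\|_\infty\le\Lambda\epsilon$ and $|R_k^\pm|\le\Lambda\epsilon\,\mathbf 1\{|u_1^{\star T}x_k|\le\Lambda\epsilon\}$. The first bound in (13) gives $\sum q_k|R_k^\pm|\lessapprox m^2\epsilon^2$, which is within the error in (15).

It remains to bound the Taylor remainders. By (4), pairs that are not close and have $|\Theta_k-\Theta_l|\ge4\Lambda\epsilon$ contribute less than any power of $m$. For any other pair, put $b=e^{\Theta_k/2}\epsilon$. Its argument changes by $|v|\lessapprox b+b^2$, so its remainder is at most $\min(v^2,|v|)\lessapprox e^{\Theta_k}\epsilon^2$.

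By (13), close pairs contribute $\lessapprox\epsilon^2m^{2\vee\tau_\star}$. By Lemma 6(a), the expected number of remaining pairs with $\Theta_k\ge t$ is $\lessapprox m^{2-\rho}e^{-2t/s}$. Lemma 13 bounds their contribution by $m^{o(1)}\epsilon^2(m^2+m^{s(2-\rho)/2})$.

For $s<12$ we have $\rho=\max\{\frac12,\frac{2s-3}{s+2}\}$. Substitution shows that each of $2$, $\tau_\star$ and $s(2-\rho)/2$ is at most $3/2+\rho$. This proves (15).

**Step 4. The gradient is not small.** We claim that whp

$$
\inf_{\lambda\in\mathcal J}|\langle\Gamma(\lambda),\dot\Theta\rangle|\ge m^{3/2-\eta}.\tag{16}
$$

Given the features, Hoeffding's decomposition is $\langle\Gamma(1),\dot\Theta\rangle=\sum_kT_k+T'$, where

$$
T_k=-\sum_{l\ne k}\mathbb E[B_{kl}\mid y_k](\dot\Theta_k-\dot\Theta_l),\qquad
\mathbb ET'^2\le\sum_{k<l}A_{kl}(\dot\Theta_k-\dot\Theta_l)^2\lessapprox m^{2\vee\tau_\star}.
$$

The last bound uses (4) and (13). The event $\mathcal Y^c$ contributes negligibly by Cauchy–Schwarz. For small $\eta$, therefore, $T'=o(m^{3/2-\eta})$ whp.

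By Chebyshev's inequality, whp $\gtrsim m$ edges have $\Theta_k\le1$ and $|\dot\Theta_k|\ge1$. For these edges, (4) gives $A_{kl}\lessapprox1$ for every $l$, and $\mathbb E|T_k|^3\lessapprox m^3$. Also $A_{kl}\gtrsim1$ whenever $\Theta_l\le1$. By (12),

$$
\operatorname{Cov}(T_k,y_k)=-\dot\Theta_k\sum_{l\ne k}A_{kl}+\sum_{l\ne k}A_{kl}\dot\Theta_l .
$$

The first term has size $\gtrsim m$. The coordinates $e_0^Tx$ at the vertices are independent standard Gaussians, independent of all preactivations and attributes. Given the preactivations, the second term is thus centered Gaussian with variance $\lessapprox mD$. Whp it is $o(m)$ for all these $k$, and so $\operatorname{Var}T_k\gtrsim m^2$.

Given the features, the $T_k$ are independent. Apply the Berry–Esseen theorem to the sum over the selected edges, conditionally on the other terms. Its variance is $\gtrsim m^3$ and the approximation error is $\lessapprox m^{-1/2}$. Hence $|\langle\Gamma(1),\dot\Theta\rangle|\ge2m^{3/2-\eta}$ whp.

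Finally, given the preactivations and attributes, $\langle\Gamma'(\lambda),\dot\Theta\rangle$ is centered Gaussian with variance $\lessapprox D\sum q_k^2\lessapprox m^{7/2}$. By Markov's inequality, its absolute value has integral $\lessapprox m^{5/4}$ over $\mathcal J$. This proves (16).

**Step 5. The lower bound.** Take $\lambda=\|\widetilde W\|^2/\|W^\star\|^2$, which lies in $\mathcal J$ by Proposition 5. Both competitors, scaled by $\sqrt\lambda$, belong to $\mathcal B$. By (15) and (16),

$$
L(\Theta_{\widetilde W})-L(\lambda\Theta^\star)\le-\tfrac12\epsilon\,m^{3/2-\eta}.
$$

By convexity and (14), the left side is at least $-m^{3/2+o(1)}\operatorname{err}(\widetilde W,W^\star)-m^{-9}$. Hence $\operatorname{err}(\widetilde W,W^\star)\gtrapprox m^{-\rho-3\eta}$. Since $\eta$ is arbitrarily small, the lower bound follows. The last assertion of the theorem follows by comparing the formulas in (1). ∎

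## Appendix A. Complementary Lemmas

**Lemma 13.** *Let $\phi$ be continuous and strictly decreasing on $[0,\infty)$, with a zero at $\tau_0>0$. Let $Z(0)\ge Z(1)\ge\cdots$ be nonnegative random integers. If $\mathbb E[Z(t)\mathbf 1_{\mathcal E}]\lessapprox m^{\phi(t/\log m)}$ uniformly for $t\lesssim\log m$, then*

$$
\sum_{t\ge0}e^tZ(t)\lessapprox m^{\max_{0\le\tau\le\tau_0}\{\tau+\phi(\tau)\}}.
$$

*Proof.* By Markov's inequality and monotonicity, whp $Z(t)=0$ for all $t\ge(\tau_0+\eta)\log m$. Apply Markov's inequality to the remaining $O(\log m)$ terms, and let $\eta\downarrow0$. ∎

**Lemma 14.** *For small $\epsilon>0$ there is $W'\in\mathcal B$ with $\|W'-W^\circ\|\asymp\operatorname{err}(W',W^\circ)\asymp\epsilon$ such that*

$$
\Theta_{W'}(x,z)\ne\Theta_{W^\circ}(x,z)\quad\Longrightarrow\quad\Theta_{W^\circ}(x,z)\le(\underline s+O(\epsilon))\|x\|\|z\|.
$$

*Proof.* Let $p<q$ attain the minimum defining $\underline s$, and drop the superscript $\circ$ from the columns. If $p=0$, replace $u_q$ by $u_q+\epsilon e_0$, with $e_0\perp u_q$ a unit vector. If $p\ge1$, replace $u_p$ by $u_p+\epsilon u_q$ and $v_q$ by $v_q-\epsilon v_p$, which preserves $u_pv_p^T+u_qv_q^T$. Then rebalance. In both cases one direction moves by order $\epsilon$.

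Take unit $x,z$ at which $\Theta$ changes. If exactly one of $p,q$ is active under $W^\circ$, the bound holds by definition. Otherwise, the change in $\Theta$ forces one of them to change its activity. By linear independence, we can move $x$ or $z$ by $O(\epsilon)$ so that this neuron's preactivation takes its perturbed value, while all other preactivations stay fixed. At the new point exactly one of $p,q$ is active under $W^\circ$. Lipschitz continuity gives the bound. ∎

**Lemma 15.** *Let $\gamma$ vanish on $(-\infty,0]$, be $\kappa$-Lipschitz with $\kappa\le1/8$, and satisfy $\|\gamma\|_\infty\le1$. On the nonnegative integers define*

$$
f_\gamma(y)=\frac1{y!}\exp\Big\{-\int_0^y\gamma(\log v)\,dv\Big\}.
$$

*For $\theta\ge-1$, call the solution $\zeta$ of $\zeta+\gamma(\zeta)=\theta$ the center of $P_{\theta,f_\gamma}$. Then*

$$
\chi^2(P_{\theta,f_\gamma}\|\operatorname{Poi}(e^\zeta))\lesssim\kappa^2,\qquad
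P_{\theta,f_\gamma}(|\sqrt y-e^{\zeta/2}|\ge v)\lesssim e^{-v^2/2}\quad(v\ge0).
$$

*The mean and variance are $e^\theta\{1+O(\kappa+\|\gamma\|_\infty)\}$.*

*Proof.* Put $\mu=e^\zeta\ge e^{-1}$. The density relative to $\operatorname{Poi}(\mu)$ is proportional to $e^{-F(y)}$, where

$$
F(y)=\int_\mu^y\{\gamma(\log v)-\gamma(\zeta)\}\,dv,\qquad
|F(y)|\le\kappa Q(y),\qquad Q(y)=y\log\frac y\mu-y+\mu .
$$

Under the Poisson law, Chernoff's inequality gives $\mathbb P(Q\ge v)\le2e^{-v}$. Hence

$$
\mathbb E(e^{-F}-1)^2\le\kappa^2\,\mathbb E[Q^2e^{2\kappa Q}]\lesssim\kappa^2 .
$$

The normalizing constant is $1+O(\kappa)$ and is bounded below by Jensen's inequality. This proves the first bound. The tail bound follows from Cauchy–Schwarz and $Q(y)\ge(\sqrt y-\sqrt\mu)^2$.

The second and fourth Poisson central moments are $\mu$ and $3\mu^2+\mu$. Another application of Cauchy–Schwarz shows that the mean and variance are $\mu(1+O(\kappa))$. Finally, $|\zeta-\theta|\le\|\gamma\|_\infty$. ∎

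## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 1991.

P. J. Bickel and Y. Ritov. Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*, 1997.

Y. Chen, Z. Yang, Y. Xie, and Z. Wang. Contrastive learning from pairwise measurements. *NeurIPS*, 2018.

R. A. Davis, K. Knight, and J. Liu. M-estimation for autoregressions with infinite variance. *Stochastic Processes and their Applications*, 1992.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

P. Hoff and S. Basu. Extended rank regression for all ordinal data. arXiv:2607.25006, 2026.

A. Huang and P. J. Rathouz. Orthogonality of the mean and error distribution in generalized linear models. *Communications in Statistics: Theory and Methods*, 2017. arXiv:1606.01604.

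S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.

J. D. Kalbfleisch. Likelihood methods and nonparametric tests. *Journal of the American Statistical Association*, 1978.

K.-Y. Liang and J. Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B*, 2000.

S. Na, Y. Luo, Z. Yang, Z. Wang, and M. Kolar. Semiparametric nonlinear bipartite graph representation learning with provable guarantees. arXiv:2003.01013, 2020.

Y. Ning, T. Zhao, and H. Liu. A likelihood ratio framework for high-dimensional semiparametric regression. *Annals of Statistics*, 2017. arXiv:1412.2295.

C. Varin, N. Reid, and D. Firth. An overview of composite likelihood methods. *Statistica Sinica*, 2011.

K. Zhong, Z. Song, P. Jain, and I. S. Dhillon. Provable non-linear inductive matrix completion. *NeurIPS*, 2019.
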